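\documentclass[10pt, twocolumn]{IEEEtran}
\usepackage{amssymb}
\usepackage{amsmath}

\newcommand{\E}{{\mathbb E}}
\newcommand{\pr}{{\bf P}}
\newcommand{\F}{{\cal F}}
\newcommand{\tf}{{\tilde f}}
\newcommand{\tlambda}{{\tilde \lambda}}
\newcommand{\tLambda}{{\tilde \Lambda}}
\newcommand{\ttau}{{\tilde \tau}}
\newcommand{\tD}{{\tilde D}}
\newcommand{\tC}{{\tilde C}}
\newcommand{\tS}{{\tilde S}}
\newcommand{\pfa}{\text{PFA}}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}

\title{A Doubling Argument for Detection Delay with Mismatched Post-Change Models}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In this paper, we give a short proof of the asymptotic bound on the average detection delay (ADD) of the cumulative sum (CUSUM) and Shiryaev-Roberts (SR) procedures when they use a wrong post-change model. Wu and Yang stated this bound assuming only that the normalized log-likelihood ratios converge in probability. In that generality the statement is false, and we exhibit dependent samples for which both procedures have infinite ADD. For independent samples, identically distributed or not, we prove the bound under exactly the original hypotheses. For dependent samples, we prove it under a condition weaker than the one the original argument needs. The proof rests on one inequality: doubling the observation time divides the probability of no alarm by at least four, up to a summable error. It uses no renewal theory, strong law, last exit time, or moment condition. The same inequality gives the bound under strong mixing with summable coefficients, and this mixing rate is sharp.
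\end{abstract}

\section{Introduction}

A change detector watches a random process and raises an alarm when the distribution of the process appears to have changed. Its quality is measured by the probability of false alarm (PFA) and the average detection delay (ADD). Two standard detectors are the cumulative sum (CUSUM) procedure \cite{Page54} and the Shiryaev-Roberts (SR) procedure \cite{Shiryaev63, Roberts66}. Both need a model of the post-change distribution, and that model may be wrong.

The main theorem of Wu and Yang \cite[Theorem 1]{WY} quantifies the cost of such a mismatch. It states that at PFA level $\alpha$ the ADD of either procedure is asymptotically at most $|\log\alpha|/(D_{10}-\tD_{11})$ when the denominator is positive. Here $D_{10}$ and $\tD_{11}$ are the Kullback-Leibler (KL) rates of the true post-change distribution relative to the pre-change distribution and to the assumed model. Mismatched CUSUM procedures are also analyzed in \cite{UVM, CM}.

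Delay bounds of this type are usually proved in one of three ways. For independent and identically distributed (i.i.d.) samples, one applies Wald's identity and controls the overshoot of a random walk; see \cite{Lorden71}. Lai \cite{Lai98} cuts time into equal blocks and assumes a weak law that is uniform in the position of the block and in the past; see also \cite{LTV}. Tartakovsky and Veeravalli \cite{TV05} assume that a last exit time is integrable, and Tartakovsky \cite{T17} replaces this by a sum of left-tail probabilities. The proof in \cite{WY} follows the last exit time route without assuming integrability. None of these arguments covers all independent samples that satisfy the hypotheses of \cite{WY}, as Section \ref{sec:example} shows.

In this paper, we replace the three arguments by one. We compare the probabilities of no alarm at times $n$ and $2n$, and sum over $n$. A block that is as long as the whole past inherits the weak law by subtraction, so no uniformity or rate of convergence is needed for independent samples. Each earlier argument is short in its own setting, and we do not claim to shorten the direct tail sum where it converges. The simplification is that a single elementary summation covers all three settings, together with the independent models they miss.

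We do not prove the statement of \cite{WY} for arbitrary dependent samples, because it is false (Theorem \ref{thm:counter}). We prove its conclusion unchanged for all independent samples, and under a weaker form of the assumption missing from the original proof (Theorem \ref{thm:main}).

Several ingredients have precedents. The summation step is the absorption device familiar from good-$\lambda$ inequalities \cite{BG70}. Smith \cite{Smith67} derived the elementary renewal theorem from the weak law for independent nonnegative summands. The closest detection result for independent samples is \cite[Theorem 3.3]{T17}, on the Shiryaev procedure with a geometric prior. Its left-tail hypothesis is stated for each starting point separately, but its proof uses a bound common to all blocks. It is pointed out in \cite[Section 3.2]{T17} that even almost sure convergence does not ensure a finite ADD. Mixing rates were used to control moments of hitting times in \cite{Chazottes03}.

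\section{Problem Formulation}

We follow the notation of \cite{WY}, and write $u \preceq v$ when $\limsup u/v \leq 1$ in the indicated limit.

\subsection{System Model}

The samples are $x_1, x_2, \cdots$, and $\F^n = \sigma(x_1,\cdots,x_n)$. Under $\pr_k$, the conditional density of $x_n$ given $\F^{n-1}$ is $f_{0,n}$ for $n<k$ and $f_{1,n}$ for $n\geq k$. Under $\pr_\infty$ there is no change. The change point $\theta$ has prior $(\pi_k)_{k\geq 1}$. The joint law of $\theta$ and the samples is $\pr$, with expectation $\E$, so that the samples have law $\pr_k$ given $\theta=k$. The prior mean, which appears in the threshold and in the bound of \cite{WY}, is finite:
\begin{align} \label{eqn:mean}
\bar\theta = \sum_{n\geq 0}\pr(\theta>n) < \infty .
\end{align}

The detector uses a density $\tf_{1,n}$ in place of $f_{1,n}$. With all densities evaluated at the observed samples, put $\tlambda_i = \tf_{1,i}/f_{0,i}$ and
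\begin{align*}
\Lambda_{k:n} = \prod_{i=k}^n \frac{f_{1,i}}{f_{0,i}}, \quad
\tLambda^{11}_{k:n} = \prod_{i=k}^n \frac{f_{1,i}}{\tf_{1,i}}, \quad
\tLambda_{k:n} = \prod_{i=k}^n \tlambda_i .
\end{align*}
The hypothesis of \cite{WY} is that, for finite constants $D_{10}$ and $\tD_{11}$ and for every $k$,
\begin{align} \label{eqn:conv}
\frac{\log\Lambda_{k:k+n}}{n} \to D_{10}, \qquad
\frac{\log\tLambda^{11}_{k:k+n}}{n} \to \tD_{11}
\end{align}
in $\pr_k$-probability. This forces $f_{0,i}$ and $\tf_{1,i}$ to be positive at the samples with $i \geq k$, almost surely under $\pr_k$. Thus every $\tlambda_i$ is finite, and it is positive for $i\geq k$. Subtracting the two limits gives
\begin{align} \label{eqn:wlln}
\frac{\log\tLambda_{k:n}}{n} \to D := D_{10}-\tD_{11}
\quad\text{in $\pr_k$-probability.}
\end{align}

\subsection{Detection Procedures}

The mismatched CUSUM and SR statistics are
\begin{align*}
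\tC_n = \max_{1\leq j\leq n}\tLambda_{j:n}, \qquad
\tS_n = \sum_{j=1}^n \tLambda_{j:n}.
\end{align*}
Let $\ttau_c$ and $\ttau_s$ be the first times at which they reach a threshold $A>0$, with $\inf\emptyset=\infty$. Since $\tC_n\leq\tS_n$, we have $\ttau_s\leq\ttau_c$. Moreover,
\begin{align} \label{eqn:noalarm}
\ttau_c>n \ \Longrightarrow\ \tLambda_{j:n}<A \text{ for all } j\leq n .
\end{align}

\subsection{The Delay Bound}

Theorem 1 of \cite{WY} asserts that \eqref{eqn:conv} and $D>0$ give, with $\pfa<\alpha$ and as $\alpha\to 0$,
\begin{align}
\E[\ttau_c-\theta \mid \ttau_c>\theta] &\preceq \frac{|\log\alpha|}{(1-\alpha)D}, \label{eqn:claim_c}\\
\E[\ttau_s-\theta \mid \ttau_s>\theta] &\preceq \frac{\log\bar\theta-\log\alpha}{(1-\alpha)D}. \label{eqn:claim_s}
\end{align}
Here $\pfa(\tau)=\pr(\tau<\theta)$.

\section{PFA under Model Mismatch}

We first choose the threshold. The next lemma is the standard false alarm bound \cite{TV05, WY}, included for completeness.

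\begin{lemma} \label{lem:pfa}
$\pfa(\ttau_c)\leq\pfa(\ttau_s)\leq(\bar\theta-1)/A$.
\end{lemma}
\begin{IEEEproof}
We have $\tS_n=(1+\tS_{n-1})\tlambda_n$ with $\tS_0=0$, and $\E_\infty[\tlambda_n\mid\F^{n-1}]\leq 1$. Hence $\tS_n-n$ is a $\pr_\infty$-supermartingale. Stopping it at $\min(\ttau_s,n)$ gives $A\,\pr_\infty(\ttau_s\leq n)\leq n$. Since $\pr_k$ and $\pr_\infty$ agree on $\F^{k-1}$, it suffices to take $n=k-1$ and average over $k$.
\end{IEEEproof}

Thus $A=\bar\theta/\alpha$ gives $\pfa<\alpha$ for both procedures. The smaller CUSUM threshold $1/\alpha$ used in \cite{WY} does not always do so. For a Gaussian mean shift, $\ttau_c$ is finite $\pr_\infty$-almost surely, so a prior concentrated at a late time has PFA close to one. The logarithms of the two thresholds differ by a constant, and the delay bounds below hold for both.

\section{ADD under Model Mismatch}

This section proves the delay bound, identifies how much mixing it needs, and then turns to the case $D<0$.

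\subsection{The Case $D_{10}-\tD_{11}>0$}

Let $q_n=\pr(\ttau_c>n)$. We say that the \emph{doubling inequality} holds if there are a constant $b>0$ and a summable sequence $e_n\geq 0$, neither depending on $A$, such that
\begin{align} \label{eqn:doubling}
q_{2n}\leq \tfrac14 q_n+e_n \quad\text{whenever } bn\geq\log A>0 .
\end{align}
It is enough to check this for $n\geq n_0$, with $n_0$ independent of $A$, because we may put $e_n=1$ for $n<n_0$.

\begin{lemma} \label{lem:sum}
If \eqref{eqn:wlln} holds with $D>0$ and the doubling inequality holds, then $\E[\ttau_c]\preceq(\log A)/D$ as $A\to\infty$.
\end{lemma}
\begin{IEEEproof}
Fix $0<c<D$, and put
\begin{align*}
N=\left\lceil\frac{\log A}{c}\right\rceil, \qquad
K=\left\lceil\frac{\log A}{\min(b,c)}\right\rceil .
\end{align*}
For fixed $k$ and $N \geq k$, \eqref{eqn:noalarm} and \eqref{eqn:wlln} give
\begin{align*}
\pr_k(\ttau_c>N)\leq\pr_k(\log\tLambda_{k:N}<cN)\to 0 .
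\end{align*}
Hence $q_N\to0$ by dominated convergence.

Let $R=\sum_{n=N}^M q_n$ with $M$ finite. As $q_n$ is nonincreasing, the terms with $n<2K$ total at most $2Kq_N$, and $q_{2j}+q_{2j+1}\leq 2q_{2j}$. By \eqref{eqn:doubling} and $K\geq N$,
\begin{align*}
R\leq 2Kq_N+2\sum_{j=K}^M q_{2j}
\leq 2Kq_N+\frac R2+2\sum_{j\geq1} e_j .
\end{align*}
Subtract $R/2$ and let $M\to\infty$. Since $K=O(\log A)$,
\begin{align*}
\E[\ttau_c]=\sum_{n\geq0}q_n
&\leq N+4Kq_N+4\sum_{j\geq1} e_j \\
&=(1+o(1))\frac{\log A}{c}.
\end{align*}
Now let $c\uparrow D$.
\end{IEEEproof}

The delay bound follows once \eqref{eqn:doubling} is checked.

\begin{theorem} \label{thm:main}
Assume \eqref{eqn:conv} with $D>0$, and any one of the following conditions.
\begin{itemize}
\item[(a)] The samples are independent: $f_{0,n}$, $f_{1,n}$ and $\tf_{1,n}$ may depend on $n$, but not on earlier samples.
\item[(b)] For some $b>0$, all large $n$ and all $k\leq n$,
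\begin{align*}
\pr_k(\log\tLambda_{n+1:2n}<bn\mid\F^n)\leq\tfrac14 \quad\text{a.s.}
\end{align*}
\item[(c)] For some $b>0$,
\begin{align*}
\sum_{k\geq1}\pi_k\sum_{m\geq1}\pr_k(\log\tLambda_{k:k+m-1}<bm)<\infty .
\end{align*}
\end{itemize}
Then, for $\tau=\ttau_c$ and for $\tau=\ttau_s$,
\begin{align} \label{eqn:add}
\E[\tau-\theta\mid\tau>\theta]\underset{A\to\infty}{\preceq}\frac{\log A}{D_{10}-\tD_{11}} .
\end{align}
In particular, with $A=\bar\theta/\alpha$ both procedures have $\pfa<\alpha$, and \eqref{eqn:claim_c} and \eqref{eqn:claim_s} hold.
\end{theorem}
\begin{IEEEproof}
Under (a), let $k\leq n$. The ratio $\tLambda_{n+1:2n}$ is independent of $\F^n$ under $\pr_k$, and has the same law as under $\pr_1$. By \eqref{eqn:wlln},
\begin{align*}
\frac{\log\tLambda_{n+1:2n}}{n}
=\frac{\log\tLambda_{1:2n}-\log\tLambda_{1:n}}{n}\to D
\end{align*}
in $\pr_1$-probability. So (b) holds with $b=D/2$.

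Under (b), let $n$ be large and $bn\geq\log A$. By \eqref{eqn:noalarm}, $\ttau_c>2n$ implies both $\ttau_c>n$ and $\log\tLambda_{n+1:2n}<bn$. Conditioning on $\F^n$ for each $k\leq n$ gives
\begin{align*}
q_{2n}\leq\tfrac14q_n+\pr(\theta>n).
\end{align*}
The last term is summable by \eqref{eqn:mean}, so \eqref{eqn:doubling} holds.

Under (c), let $bn\geq\log A$. Since $2n-k+1>n$ for $k\leq n$, \eqref{eqn:noalarm} gives
\begin{align*}
q_{2n}\leq{}&\pr(\theta>n)\\
&+\sum_{k\leq n}\pi_k\pr_k\big(\log\tLambda_{k:2n}<b(2n-k+1)\big).
\end{align*}
The right side is summable in $n$, because for fixed $k$ the lengths $2n-k+1$ are distinct. Taking it as $e_n$ gives \eqref{eqn:doubling}.

In every case Lemma \ref{lem:sum} applies. For either procedure,
\begin{align*}
\E[\tau-\theta\mid\tau>\theta]\leq\frac{\E[\ttau_c]}{\pr(\ttau_s>\theta)} .
\end{align*}
The denominator is $\pr(\max_{n\leq\theta}\tS_n<A)$, which tends to one because the maximum is finite. This proves \eqref{eqn:add}. The last assertion follows from Lemma \ref{lem:pfa} and $\log(\bar\theta/\alpha)\sim|\log\alpha|$.
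\end{IEEEproof}

The same proof applies when the conditioning event is $\{\tau\geq\theta\}$.

Condition (b) is weaker than Lai's left-tail condition \cite{Lai98}, applied to $\tLambda$. That condition requires the conditional probability to tend to zero for every $b<D$, uniformly over all post-change blocks of length $n$. Condition (c) is the first-moment left-tail condition of \cite{T17}, imposed for one $b$ instead of every $b<D$.

Condition (c) also covers the repaired form of the argument in \cite{WY}. That argument bounds the delay in terms of
\begin{align*}
T_\epsilon=\sup\left\{n\geq k:\left|\frac{\log\tLambda_{k:n}}{n-k+1}-D\right|\geq\epsilon\right\},
\end{align*}
with $0<\epsilon<D$ and $\sup\emptyset=0$. It then takes expectations and averages over $k$, which requires $\sum_k\pi_k\E_k[T_\epsilon]<\infty$. At most $T_\epsilon$ values of $m$ satisfy $\log\tLambda_{k:k+m-1}<(D-\epsilon)m$, so this requirement implies (c).

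\subsection{The Role of Dependence}

The next theorem shows that \eqref{eqn:conv} alone is not enough.

\begin{theorem} \label{thm:counter}
Let $0<\pi_1<1$, as for a geometric prior. There is a model in which \eqref{eqn:conv} holds almost surely with $D>0$, and in which each procedure has infinite ADD at every threshold giving $\pfa<(1-\pi_1)/2$.
\end{theorem}
\begin{IEEEproof}
Choose $1=t_1\geq t_2\geq\cdots$ with $t_n\to0$ and $\sum_n t_n=\infty$, for example $t_n=1/n$. The samples lie in $(0,2]$. Let $f_{0,n}=1/2$, and let $\tf_{1,n}$ equal $1/4$ on $(0,1]$ and $3/4$ on $(1,2]$. Then $\tlambda_n$ equals $1/2$ and $3/2$ on these two intervals.

Let $U=x_1$ if $x_1\leq1$, and $U=x_1-1$ otherwise. Put $V=\max\{n:t_n\geq U\}$, so that $1\leq V<\infty$. Let $f_{1,n}$ be uniform on $(0,1]$ if $n\leq V$, and uniform on $(1,2]$ if $n>V$. This is a valid conditional density, since the first alternative always holds for $n=1$ and $V$ is known from the past for $n\geq2$. Under every $\pr_k$, $U$ is uniform and $\pr_k(V\geq n)=t_n$.

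Under $\pr_k$, for $n>\max(k,V)$ we have $f_{1,n}/f_{0,n}=2$ and $f_{1,n}/\tf_{1,n}=4/3$. Hence \eqref{eqn:conv} holds almost surely, with $D=\log(3/2)>0$.

If $A<1$, both procedures stop at time one when $x_1>1$, so $\pfa\geq(1-\pi_1)/2$. Let $A\geq1$. Under $\pr_1$ we have $\tS_n=1-2^{-n}<A$ for $n\leq V$, and therefore $\ttau_c\geq\ttau_s\geq V+1$. For either procedure,
\begin{align*}
\E[\tau-\theta\mid\tau>\theta]\geq\pi_1\E_1[V]=\pi_1\sum_{n\geq1}t_n=\infty .
\end{align*}
\end{IEEEproof}

The doubling inequality also shows how fast the dependence must decay. Define the strong mixing coefficients under $\pr$ by
\begin{align*}
\mu_r=\sup|\pr(G\cap H)-\pr(G)\pr(H)|, \qquad r \geq 1,
\end{align*}
where the supremum is over $j\geq1$, $G\in\sigma(\tlambda_i:i\leq j)$ and $H\in\sigma(\tlambda_i:i\geq j+r)$.

\begin{theorem} \label{thm:mixing}
Assume \eqref{eqn:conv} with $D>0$. If $\sum_r\mu_r<\infty$, the conclusions of Theorem \ref{thm:main} hold. Conversely, if $1\geq s_r\downarrow0$ and $\sum_r s_r=\infty$, they fail for some such model with $\mu_r\leq s_r$ for all $r$.
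\end{theorem}
\begin{IEEEproof}
Put $m=\lfloor3n/2\rfloor$, $b=D/3$ and $W_n=\{\log\tLambda_{m+1:2n}<bn\}$. By subtraction in \eqref{eqn:wlln}, $n^{-1}\log\tLambda_{m+1:2n}\to D/2$ in probability under each $\pr_k$. Hence $\pr(W_n)\to0$ by dominated convergence. For $bn\geq\log A$,
\begin{align*}
q_{2n}\leq\pr(\{\ttau_c>n\}\cap W_n)\leq\pr(W_n)\,q_n+\mu_{\lfloor n/2\rfloor+1}.
\end{align*}
This gives \eqref{eqn:doubling}, and we finish as in Theorem \ref{thm:main}.

For the converse, use the model of Theorem \ref{thm:counter} with $t_{r+1}=s_r$ and $\pi_1=\pi_2=1/2$. On $\{V\leq r\}$, almost surely $\tlambda_i=3/2$ for all $i>r$. So each event $H$ in the definition of $\mu_r$, or else its complement, lies in $\{V>r\}$ up to a null set. Thus $\mu_r\leq\pr(V>r)=s_r$.
\end{IEEEproof}

\subsection{The Case $D_{10}-\tD_{11}<0$}

Theorem 2 of \cite{WY} asserts that the CUSUM procedure has infinite ADD when $D<0$. This fails even for i.i.d. samples. Take unit-variance Gaussian densities $f_0$, $f_1$ and $\tf_1$ with means $0$, $1$ and $-1$. Then $D=1/2-2<0$ and $\log\tlambda_n=-x_n-1/2$. For any $A$, each post-change sample independently has $\tlambda_n\geq A$ with some probability $p>0$. Since $\tC_n\geq\tlambda_n$,
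\begin{align*}
\E[\ttau_c-\theta\mid\ttau_c\geq\theta]\leq 1/p<\infty .
\end{align*}
The argument in \cite{WY} exchanges a minimum of stopping times with an expectation.

\section{An Independent Example} \label{sec:example}

We give an independent model that Theorem \ref{thm:main} covers and the three earlier methods do not. Let $J$ consist of the integers $n$ with $2^j\leq n<2^j+j$ for some $j\geq1$. On $x>0$, let $f_{0,n}(x)=e^{-x}$. For $n\in J$, let $f_{1,n}=\tf_{1,n}=f_{0,n}$. For $n\notin J$, let
\begin{align*}
f_{1,n}(x)=4(1+2x)^{-3}, \qquad \tf_{1,n}(x)=2e^{-2x}.
\end{align*}
Outside $J$, a post-change sample has mean $1/2$, the log-likelihood ratios are integrable, and $\log\tlambda_n=\log2-x_n$. Since $J$ has density zero, the law of large numbers gives \eqref{eqn:conv} with $D=\log2-1/2>0$. So Theorem \ref{thm:main}(a) applies.

The samples are not identically distributed. Lai's uniform condition fails as well, because $J$ contains arbitrarily long blocks on which $\tLambda=1$.

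Finally, $\log\tLambda_{k:k+m-1}<0$ whenever a sample in that window with index outside $J$ exceeds $m$. For fixed $k$, this has $\pr_k$-probability
\begin{align*}
1-\left(1-(1+2m)^{-2}\right)^{m-o(m)}\sim\frac1{4m}.
\end{align*}
The series in (c) therefore diverges for every $b>0$, and $\E_k[T_\epsilon]=\infty$ for $0<\epsilon<D$. This calculation is unchanged if $J$ is empty. Thus the last exit time and tail sum arguments can fail even for i.i.d. samples with finite KL divergences.

\section{Conclusions}

The mismatched delay bound of Wu and Yang follows by summing the inequality $q_{2n}\leq q_n/4+e_n$. For independent samples, this inequality is a direct consequence of their convergence hypothesis and the finite prior mean. For dependent samples, it follows from a weak form of either standard left-tail condition, or from summable strong mixing. With no restriction on the dependence, the ADD can be infinite although $D_{10}>\tD_{11}$.

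\end{document}
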